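# Short Proofs of Correctness and Optimality for Inter-Subnet Belief Updating in Multiply Sectioned Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multiply sectioned Bayesian network (MSBN), one subnet updates another through several small linkages. Xiang gave three versions of the operation `UpdateBelief` for this task. Each has the effect of passing the whole interface table, and the best order of linkages for the third comes from a minimum weight open tour in a tree.

This paper gives short, self-contained proofs of these results. Correctness follows from a uniqueness property: a table can be rescaled to a prescribed marginal in only one way. The intermediate marginals, whose calculation drives the original proof, are never evaluated. One argument covers all three versions and allows zero probabilities.

Optimality follows from one identity for walks in a rooted tree, which gives both the lower bound and its attainment.

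## 1 Introduction

An MSBN [11] represents a large domain by overlapping Bayesian subnets, each compiled into a junction tree (JT). Adjacent JTs share a set $I$ of variables. Since a table on $I$ may be too large to transmit, they exchange tables on subsets of $I$ called linkages.

Xiang [9] studied how the receiving JT should coordinate these exchanges. His main result has two parts. The first is *correctness*: three versions of `UpdateBelief` all perform the intended update on $I$ (Theorem 4 and Corollaries 6 and 18 of [9]). The second is *optimality*: the cheapest order of linkages for the third version is given by a tour that traverses a heaviest leaf-to-leaf path only once (Theorems 14 and 16 of [9]). We prove both parts.

Two lines of work are close to the first part. Xiang [10] later redefined the operations so that repeated local propagation is unnecessary. That result concerns a different absorption rule. The original rule is a step of iterative proportional fitting (IPF), whose convergence in one cycle for decomposable models goes back to Haberman [3]. Jiroušek and Přeučil [6] implemented IPF on JTs, and Teh and Welling [8] interleaved its steps with partial propagation. The uniqueness property that we use is an elementary case of Csiszár's description of $I$-projections [1], and our facts about JTs are standard [5, 2]. Our contribution is to let uniqueness replace the calculation in [9].

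The formula behind the second part is well known. Recent proofs appear in [4, Lemmas 1 and 2] and [7, Lemma 3.5]. Ours uses the familiar count of upward and downward steps in a tree traversal. No theorem from any of these papers is assumed below.

Section 2 reviews the formalism and proves the standard facts that we need. Section 3 proves correctness, and Section 4 proves optimality. Section 5 compares the proofs with earlier ones.

## 2 Overview of Belief Tables and Linkages

A *table* is a nonnegative function of finitely many finite-valued variables. We write $F_X$ for the marginal of $F$ on $X$, and we set $x/0=0$. If $h$ is a table on $X$, the *fit* of $F$ to $h$ is $F*h/F_X$.

**Lemma 1** *Let $g$ and $h$ be tables on a set $X$ of variables of $F$.*

*(a) If $h$ vanishes wherever $F_X$ does, the fit of $F$ to $h$ has marginal $h$.*

*(b) If $F*g$ has marginal $h$, it is the fit of $F$ to $h$.*

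Proof: We have $(F*g)_X=F_X*g$. Taking $g=h/F_X$ gives (a). In (b), the same identity forces $g=h/F_X$ wherever $F_X>0$, and elsewhere $F=0$. □

A JT $T$ is a tree of sets of variables, called *cliques*, in which the cliques containing any given variable form a subtree. The *sepset* of a link is the intersection of its ends. Each clique $C$ and each sepset $S$ holds a table, and

$$B(T)=\prod_C B(C)\Big/\prod_S B(S).$$

$T$ is *internally consistent* if every sepset table is the marginal of the tables at both ends of its link.

A *message* from $C$ to an adjacent clique $D$, across the sepset $S$, multiplies $B(D)$ by $B(C)_S/B(S)$ and then replaces $B(S)$ by $B(C)_S$. It leaves $B(T)$ unchanged. To *distribute* from a clique $U$ over a subtree $A$ containing $U$ is to send one message away from $U$ along each link of $A$. Each clique other than $U$ receives before it sends.

All our JTs start internally consistent, so a zero of a sepset table is a zero of both adjacent clique tables. This property is preserved by messages and by multiplication of a clique table, and we use it throughout.

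**Definition 2 (pointing)** *A JT* **points to** *a clique $U$ if every sepset table is the marginal of the table at the end farther from $U$.*

Thus a JT is internally consistent iff it points to every clique.

**Lemma 3** *Let $T$ point to $U$, and let $A$ be a subtree containing $U$.*

*(a) $B(A)$ is the marginal of $B(T)$ on the variables of $A$. In particular, $B(U)=B(T)_U$.*

*(b) If we multiply $B(U)$ by a table on $U$ and distribute from $U$ over $A$, then $T$ points to every clique of $A$.*

Proof: (a) If $A\ne T$, take a leaf $D$ outside $A$, with sepset $S$. The variables of $D\setminus S$ occur in no other clique. Summing them out turns $B(D)/B(S)$ into 1, except where $B(S)=0$, and there the remaining product is already zero. Hence deleting $D$ marginalizes $B(T)$. Repeat until $A$ is left.

(b) On a link of $A$, the message fits the receiver to the sender's marginal. By Lemma 1(a), both ends then agree with the sepset, and neither changes afterwards. A link outside $A$ has the same far end from every clique of $A$, and neither that end nor the sepset has changed. □

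Now let $T^a$ and $T^b$ be adjacent, internally consistent JTs with shared variables (d-sepset) $I$. Put

$$P=B(T^a),\qquad p=P_I,\qquad q=B(T^b)_I.$$

The intended update replaces $P$ by $P*q/p$. As usual for such a ratio, $q$ is understood to vanish wherever $p$ does.

The two JTs share a *linkage tree* $L$. This is a JT over $I$ whose cliques $L_1,\dots,L_m$ are the *linkages*. Each $L_i$ lies in a *host* clique $U_i^a$ of $T^a$ and a host clique $U_i^b$ of $T^b$. The indexing is *consistent* with $L$: each $L_i$ with $i>1$ is adjacent to exactly one earlier linkage. We call the sepset of that link $R_i$. As in [9], both interface tables factorize over $L$:

$$f=f_{L_1}*\prod_{i=2}^m \frac{f_{L_i}}{f_{R_i}}\qquad (f=p,\ q).\tag{1}$$

Equation (1) is all that we need from the construction of $L$, and it can be read off that construction. By Lemma 3(a), the belief of either JT is the product of its clique marginals divided by its sepset marginals. A JT is reduced to its linkage tree by two kinds of steps: deleting a variable outside $I$ that lies in only one clique, and merging a clique into an adjacent clique that contains it. (The pruning of leaves that produces the *host tree* in [9] is a sequence of such steps.) The first kind sums a variable out of the only factor containing it. The second cancels a clique marginal against an equal sepset marginal. Both preserve the product form, which ends as (1).

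## 3 Correctness of the UpdateBelief Operations

The operation `AbsorbThroughLinkage` through $L_i$ fits the table of $U_i^a$ to $B(U_i^b)_{L_i}$. By Lemma 3(a), the latter table is $q_{L_i}$. The versions of `UpdateBelief` differ only in how far belief travels between absorptions, so we define them together.

**Operation 4 (UpdateBelief, general form)** *For $i=1,\dots,m$, absorb through $L_i$ and then distribute from $U_i^a$ over a subtree $A_i$ of $T^a$. For $i<m$, $A_i$ is any subtree containing $U_i^a$ and $U_{i+1}^a$. The last subtree $A_m$ is $T^a$.*

For $i<m$, the original `UpdateBelief` takes $A_i$ to be $T^a$. `UpdateBelief2` takes the host tree, which contains every host. `UpdateBelief3` takes the path from $U_i^a$ to $U_{i+1}^a$.

The idea can be seen with two linkages $\{x,y\}$ and $\{y,z\}$. The first absorption yields $P*q(x,y)/p(x,y)$. The intended result differs from this by the factor $q(z|y)/p(z|y)$, which involves only the second linkage. The intended result also has marginal $q(y,z)$ on that linkage. By Lemma 1(b), the second absorption must produce it.

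**Theorem 5** *After Operation 4, $B(T^a)=P*q/p$ and $T^a$ is internally consistent.*

Proof: By Lemma 3(b), $T^a$ points to $U_i^a$ just before the $i$th absorption, and points to every clique at the end. It therefore ends internally consistent. By Lemma 3(a), each host holds the marginal of $B(T^a)$ when it absorbs, so round $i$ fits the whole of $B(T^a)$ to $q_{L_i}$.

Let $I_i=L_1\cup\dots\cup L_i$, and define

$$P^0=P,\qquad P^i=P*q_{I_i}/p_{I_i}\quad(1\le i\le m).$$

These tables have two properties.

1. *$P^i$ has marginal $q_{L_i}$ on $L_i$.* Indeed, by Lemma 1(a) it has marginal $q_{I_i}$ on the larger set $I_i$.
2. *$P^i$ is $P^{i-1}$ times a table on $L_i$.* This is clear for $i=1$. For $i>1$, Lemma 3(a), applied to $L$ with the tables in (1), gives $f_{I_i}=f_{I_{i-1}}*f_{L_i}/f_{R_i}$ for both $f=p$ and $f=q$.

By Lemma 1(b), $P^i$ is the fit of $P^{i-1}$ to $q_{L_i}$. Hence round $i$ takes $P^{i-1}$ to $P^i$, and the last round leaves $P^m=P*q/p$. □

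The three choices of $A_i$ give Theorem 4, Corollary 6 and Corollary 18 of [9]. The last is obtained for every consistent indexing.

## 4 Optimality of the Linkage Order

We use the cost model of [9]. There is one node for each linkage host, and the nodes are joined as in $L$. Each link has a nonnegative weight, which represents the cost of propagation along it, including passage through any non-host cliques. Write $d(u,v)$ for the weight of the path from $u$ to $v$, and $W$ for the total weight of the tree. The case of one node is trivial, so let $m\ge2$. The best order for `UpdateBelief3` solves the following problem.

**Problem Statement 6** *Find a numbering $v_1,\dots,v_m$ of the nodes, consistent with the tree, whose cost $\sum_{i<m}d(v_i,v_{i+1})$ is least.*

**Definition 7 (tour)** *A* **tour** *is a walk through all the nodes. It is* **closed** *if its ends coincide, and* **open** *otherwise. A* **terminal chain** *is a path between two distinct leaves.*

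Every path extends to a terminal chain. A heaviest terminal chain therefore has weight $\Delta=\max_{u,v}d(u,v)$.

**Algorithm 8** *Choose a heaviest terminal chain, with ends $x$ and $y$. Traverse the tree depth first from $x$, always taking the branch toward $y$ last, and stop at $y$. Number the nodes in the order of their first visits.*

This is Algorithm 15 of [9], whose first five steps select $x$ and $y$ by tabulating distances from the leaves.

**Theorem 9** *The open tour of Algorithm 8 has weight $2W-\Delta$, the minimum over all tours. Its numbering is consistent with the tree and has cost $2W-\Delta$, the minimum over all numberings.*

Proof: Given a tour from $s$ to $t$, hang the tree from $s$, and let $D$ be the total weight of the downward steps. The tour ends at depth $d(s,t)$, so its upward steps weigh $D-d(s,t)$. Since it descends every link at least once,

$$\text{weight of the tour}\;=\;2D-d(s,t)\;\ge\;2W-\Delta.\tag{2}$$

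The tour of Algorithm 8 descends every link exactly once and ends at depth $\Delta$, so it attains equality.

Any numbering yields a tour of weight equal to its cost, by joining successive nodes with paths. Hence it costs at least $2W-\Delta$. The numbering of Algorithm 8 costs no more than this, because the part of its tour between successive first visits weighs at least the distance between the two nodes. Finally, every node other than $x$ is numbered after its parent and before its children, so the numbering is consistent. □

For example, the weighted tree in Figure 6 of [9] has $W=34$ and $\Delta=21$, which gives the minimum 47.

Theorem 9 contains Theorem 16 of [9]. To recover the wording of Theorem 14 there, take $s=t$ in the identity of (2). Every closed tour then weighs $2D\ge2W$. The tour of Algorithm 8, followed by the chain from $y$ back to $x$, weighs exactly $2W$. Thus a minimum open tour arises from a minimum closed tour by dropping one of the two traversals of a heaviest terminal chain.

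Theorems 5 and 9 together give the full result.

**Corollary 10** *With the linkages indexed by Algorithm 8,* `UpdateBelief3` *leaves $T^a$ internally consistent with belief $P*q/p$. Its coordination cost is $2W-\Delta$, and no order of the linkages has a smaller cost.*

As in [9], optimality refers to the choice of order within this cost model. It makes no comparison with other absorption rules, such as that of [10].

## 5 Comparison of Proofs

The correctness proof in [9] carries two formulas through an induction. One describes the joint belief. The other describes the marginal on the next linkage after propagation, and each step substitutes it into the first. The proof is then reexamined for `UpdateBelief2`, and the extension to `UpdateBelief3` is argued informally.

In Theorem 5 the second formula and the substitution disappear. Whatever the marginal on the next linkage may be, Lemma 1(b) identifies the result of the absorption. The propagation schedule enters only through Lemma 3(b), so the three versions need no separate treatment. No convergence theorem for IPF and no entropy argument is used. A reader who knows ordinary JT propagation and the factorization (1) needs only Lemma 1 and the proof of Theorem 5.

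The optimality proof in [9] passes through an induction for closed tours, a reconnection of a closed tour, an argument about deleting traversals, and a transfer from lengths to weights. Equation (2) replaces all four steps. The shortest earlier argument that we know [7] counts the traversals of each link, distinguishing links on and off the path between the endpoints. Equation (2) also removes that distinction. That argument is already very short, however, and the gain over it is slight. The substantial simplification is in the proof of correctness.

The same count handles weights that depend on direction, a case mentioned but not worked out in [9]. A tour from $s$ to $t$, followed by the path back to $s$, ascends each link as often as it descends it. The tour therefore weighs at least $W'-d(t,s)$, where $W'$ is the sum of all link weights in both directions, with equality if every link is descended once. Algorithm 8 thus remains optimal when $x$ and $y$ are chosen to maximize the weight $d(y,x)$ of the omitted return path.

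## References

[1] I. Csiszár. $I$-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3:146–158, 1975.

[2] A. P. Dawid. Applications of a general propagation algorithm for probabilistic expert systems. *Statistics and Computing*, 2:25–36, 1992.

[3] S. J. Haberman. *The Analysis of Frequency Data*. University of Chicago Press, 1974.

[4] S. Jana, G. F. Italiano, and P. S. Mandal. Graph traversal via connected mobile agents. arXiv:2508.18683, 2025.

[5] F. V. Jensen, S. L. Lauritzen, and K. G. Olesen. Bayesian updating in causal probabilistic networks by local computations. *Computational Statistics Quarterly*, 4:269–282, 1990.

[6] R. Jiroušek and S. Přeučil. On the effective implementation of the iterative proportional fitting procedure. *Computational Statistics and Data Analysis*, 19:177–189, 1995.

[7] T. Lu, R. Ren, S. Liu, and K. Tang. Online service with per-batch maximum delays. arXiv:2608.18577, 2026.

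[8] Y. W. Teh and M. Welling. On improving the efficiency of the iterative proportional fitting procedure. In *Proc. 9th International Workshop on Artificial Intelligence and Statistics*, PMLR R4:262–269, 2003.

[9] Y. Xiang. Optimization of inter-subnet belief updating in multiply sectioned Bayesian networks. In *Proc. 11th Conference on Uncertainty in Artificial Intelligence*, 1995. Posted on arXiv in February 2013.

[10] Y. Xiang. Belief updating in multiply sectioned Bayesian networks without repeated local propagations. *International Journal of Approximate Reasoning*, 23:1–21, 2000.

[11] Y. Xiang, D. Poole, and M. P. Beddoes. Multiply sectioned Bayesian networks and junction forests for large knowledge based systems. *Computational Intelligence*, 9(2):171–220, 1993.
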